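\documentclass[11pt]{article}

\usepackage[round]{natbib}
\usepackage{amssymb,amsthm,amsmath,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\that}{\widehat{\bar\tau}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\bm 1}
\newcommand{\SSq}{\mathrm{SS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Neymanian Variance Estimation when Second-Order Assignment Probabilities Vanish: The Exact Cost of Being Conservative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mukerjee, Dasgupta and Rubin showed that the sampling variance of a treatment contrast estimator can be estimated conservatively, and without bias under a mild form of additivity, if the assignment mechanism meets a condition on its second-order probabilities. That condition fails for designs as basic as the Latin square. This article removes it and determines what its failure costs. For a general assignment mechanism, a Neymanian decomposition with a controlled remainder is obtained under a connectedness condition, which is also necessary. For equireplicate mechanisms that randomize the labels of $t$ treatments, an explicit conservative estimator overstates the variance under additivity by exactly the factor $(1+2\theta/t)^2$. Here $\theta$, assumed to be at most $t(t-5/2)$, depends only on which pairs of units must, or cannot, share a treatment. In the absence of large clusters, no conservative estimator, quadratic or not, has an excess of smaller order than $\theta/t$. For a class of multiway block designs the factor itself is optimal. In particular, for the $t\times t$ Latin square the least factor that serves all contrasts is $\{t/(t-2)\}^2$ when $t\ge4$, and no finite factor exists when $t=3$. The optimum for every individual contrast is found when $t\ge6$.
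\end{abstract}

\section{Introduction}

The variance estimator that \citet{Neyman23} proposed for completely randomized experiments has two properties that have guided randomization-based inference ever since. Its expectation is never below the sampling variance, and it equals the sampling variance when treatment effects are additive. Restricted randomization made these properties harder to retain. The treatment of Latin squares in \citet{Neyman35} led to a well-known dispute with Fisher, and the effect of non-additivity on that design was later studied by \citet{WK57}, \citet{Cox58} and \citet{SR14}. The residual mean square of a Latin square gives an unbiased variance estimator under additivity, but it can be too small otherwise.

\citet{MDR16}, hereafter MDR, placed Neyman's argument in a general framework. Their Theorem 2 writes the sampling variance as an upper bound minus a quadratic form in the unit-level contrasts. The quadratic form vanishes under a generalized additivity (GA) condition. The bound can be estimated only under a second-order assignment probability (SAP) condition, which is restrictive when some pairs of potential outcomes of different units are never observed together. In a Latin square it cannot be met at all. \citet{MD19} extended the approach to unbalanced split-plot designs, and \citet{CI24} gave other routes to estimators with Neyman's two properties.

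Conservative estimators for designs with vanishing joint probabilities have been developed by \citet{AS13} and \citet{Middleton21}. \citet{HMS26} characterized the admissible bounds among quadratic forms and showed how to select one by convex optimization. \citet{PW26} derived conservative jackknife estimators from a Poincar\'e inequality, and \citet{TLSD26} treated two-sided randomization. The work closest to ours is \citet{KR26}, who generalize Neyman's estimator through the connected components of the graph of jointly unobservable outcomes. When this graph is connected, as it is for a Latin square, they give a conservative estimator based on a partition of the units. They also show that in this case the only conservative quadratic estimator that is exact under the sharp null hypothesis is the square of the point estimator. Some excess under additivity must therefore be accepted. To our knowledge, the least possible excess has not been determined, even for the Latin square.

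\medskip

This article extends the theorem of MDR to mechanisms that violate the SAP condition and finds the least excess. The extension covers every assignment mechanism that satisfies a connectedness condition, and this condition cannot be weakened. For equireplicate designs with randomized treatment labels, the excess under additivity is a known multiple of the variance. Lower bounds valid for \emph{all} variance estimators show that this multiple has the best possible order, and that it is exactly optimal for Latin squares and their higher-dimensional analogues. All of these are finite-sample results.

The rest of the article proceeds as follows. Section \ref{s:setup} fixes notation and introduces three examples. Section \ref{s:decomp} presents the extended decompositions, and Section \ref{s:optimal} asks whether they can be improved. Section \ref{s:examples} works out the examples, and Section \ref{s:discussion} discusses the scope of the results. Proofs are collected in the Appendix.

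\section{Potential outcomes, assignment mechanisms and variance estimators}\label{s:setup}

There are $N$ units and a set $Z=\{1,\ldots,t\}$ of treatments. Let $\bm Y(z)$ be the vector of potential outcomes $Y_i(z)$ under treatment $z$, and $\bar Y(z)$ its mean. A \emph{population} $\bm Y$ is any array of $Nt$ real potential outcomes. A contrast is a nonzero vector $\bm g=(g(z))$ with sum zero. The vector of unit-level contrasts is $\bm\tau=\sum_z g(z)\bm Y(z)$, and the estimand $\bar\tau$ is its mean. \emph{Strict additivity} means that $\bm Y(z)=\bm x+c_z\one$ for some vector $\bm x$ and constants $c_z$. We write $\bm J=\one\one'$, abbreviate positive semidefinite to psd, and use $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

A general assignment mechanism (GAM) draws, with known probabilities, a partition $T$ of the units into nonempty treatment groups $T(z)$. Let $W_i(z)$ indicate that $i\in T(z)$, and put
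\[
\pi_i(z)=E\,W_i(z),\qquad \pi_{ij}(z,z^*)=E\{W_i(z)W_j(z^*)\},
\]
where $j=i$ is allowed. We assume that every $\pi_i(z)$ is positive. A pair $a=(i,z)$ is called a \emph{cell}, and we write $Y_a=Y_i(z)$ and $g_a=g(z)$. Cells $a=(i,z)$ and $b=(j,z^*)$ \emph{conflict} if $\pi_{ab}=\pi_{ij}(z,z^*)$ is zero. Distinct cells of one unit always conflict.

An estimator is any real-valued Borel function of $T$ and the observed outcomes. Let $\that$ be an unbiased estimator of $\bar\tau$. A variance estimator $\hat V$ is \emph{conservative} if $E\hat V\ge\var(\that)$ for every population.

Following \citet{HMS26}, we call a psd matrix $\bm S$ indexed by cells a \emph{slack matrix} if
\begin{equation}\label{eq:slack}
S_{ab}=g_ag_b\quad\text{whenever $a$ and $b$ conflict.}
\end{equation}
Every slack matrix gives the estimator
\begin{equation}\label{eq:VS}
\hat V_{\bm S}=\that^{\,2}+\frac1{N^2}\sum_{a,b\ \text{observed}}\frac{S_{ab}-g_ag_b}{\pi_{ab}}\,Y_aY_b .
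\end{equation}
By (\ref{eq:slack}) and the identity $N\bar\tau=\sum_a g_aY_a$, its expectation is $\var(\that)+N^{-2}\bm Y'\bm S\bm Y$. It is therefore conservative.

Let $\mathbb Q$ be the class of $N\times N$ psd matrices with unit diagonal and zero row sums; these are $N^2$ times the matrices of MDR. The SAP condition on $\bm Q\in\mathbb Q$ says that $\bm Q\otimes\bm g\bm g'$ is a slack matrix. The bias of (\ref{eq:VS}) is then $N^{-2}\bm\tau'\bm Q\bm\tau$, which is zero under the GA condition
\begin{equation}\label{eq:GA}
\bm Q\{\bm Y(z)-\bm Y(z^*)\}=\bm 0,\qquad z,z^*\in Z .
\end{equation}
When no such $\bm Q$ exists, we measure the loss as follows.

\begin{definition}\label{def:kappa}
The \emph{least inflation} $\kappa(\bm g)$ is the infimum of the numbers $\kappa\ge1$ for which some conservative estimator satisfies $E\hat V\le\kappa\var(\that)$ for every strictly additive population. If there is no such number, $\kappa(\bm g)=\infty$.
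\end{definition}

The theorem of MDR gives $\kappa(\bm g)=1$ whenever the SAP condition can be met.

\subsection{Three examples}

\noindent\textbf{Example 1: Latin square assignment.} The $N=t^2$ units form a square array, with $t\ge3$. The rows, columns and treatment labels of a fixed Latin square are permuted independently and uniformly. Two units in one row or column never share a treatment. Any other two share one with probability $1/(t-1)$. The SAP condition forces $q_{ij}=1$ along rows and columns. A psd matrix with unit diagonal and this property equals $\bm J$, which is not in $\mathbb Q$.

\bigskip

\noindent\textbf{Example 2: Multiway Latin assignment.} The $N=t^h$ units are the $h$-tuples of residues modulo $t$, with $h\ge2$ and $t\ge3$. Unit $(i_1,\ldots,i_h)$ receives treatment $\sigma_0\{\sigma_1(i_1)+\cdots+\sigma_h(i_h)\}$, where the $\sigma_l$ are independent uniform permutations of the residues. Every line parallel to an axis is a complete block. Two units that differ in $m\ge2$ coordinates share a treatment with probability $\{1+(-1)^m(t-1)^{1-m}\}/t$, which lies strictly between 0 and 1.

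\bigskip

\noindent\textbf{Example 3: Neighbor-avoiding assignment.} A graph on the units specifies which of them are neighbors. One assignment is drawn uniformly from the equireplicate assignments, assumed to exist, that give neighbors different treatments.

\section{Neymanian decompositions without the SAP condition}\label{s:decomp}

\subsection{General assignment mechanisms}

Let $Z_g=\{z:g(z)\ne0\}$. For distinct units, write $i\sim j$ if $\pi_{ij}(z,z^*)=0$ for some $z,z^*\in Z_g$. Define the \emph{defect} of a matrix $\bm Q$, and the within-treatment sum of squares of a population, by
\[
\delta(\bm Q)=\max\{|q_{ij}-1|:\ i=j\text{ or }i\sim j\},\qquad
\SSq(\bm Y)=\sum_{z\in Z_g}\|\bm Y(z)-\bar Y(z)\one\|^2 .
\]
The \emph{concurrence graph} of treatment $z$ joins distinct units $i$ and $j$ when $\pi_{ij}(z,z)>0$.

\begin{theorem}\label{thm1}
Consider any GAM and any unbiased estimator $\that$.
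\begin{enumerate}
\item[(1)] Suppose that the concurrence graph of every $z\in Z_g$ is connected. There is a constant $K$, depending only on $\bm g$ and the set of conflicts, such that for every psd $\bm Q$ with zero row sums,
\begin{equation}\label{eq:decomp1}
\var(\that)=V-N^{-2}\bm\tau'\bm Q\bm\tau-N^{-2}R(\bm Y),
\end{equation}
where $V$ has an unbiased estimator and $R$ is a quadratic form satisfying
\[
0\le R(\bm Y)\le K\,\delta(\bm Q)\,\SSq(\bm Y).
\]
\item[(2)] Suppose that each unit $i$ has $i\sim j$ for at most $\Delta$ units $j$, where $4(\Delta+1)\le N$. Then the conclusion of (1) holds with $K=15(\Delta+1)\|\bm g\|^2$.
\item[(3)] If the concurrence graph of some $z\in Z_g$ is disconnected, then no conservative estimator has a bias that is bounded by a multiple of $\SSq(\bm Y)$ over the strictly additive populations.
\end{enumerate}
\end{theorem}

\begin{remark}
The matrices of MDR that meet the SAP condition are exactly those with $\delta(\bm Q)=0$. For them $R=0$, and (\ref{eq:decomp1}) is the decomposition of MDR. Theorem \ref{thm1} permits any $\bm Q$, and hence any GA condition, at a cost proportional to the defect. This cost does not change when a constant is added to all outcomes under one treatment, so it does not grow with the size of the additive effects. By part (3), connectedness is precisely the condition under which such a decomposition exists.
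\end{remark}

\subsection{Symmetric assignment mechanisms}

Much more can be said when the treatments play the same role in the design. Call a GAM \emph{symmetric} if every treatment is assigned to $r=N/t$ units and the distribution of $T$ is invariant under permutations of the treatment labels. Any equireplicate design becomes symmetric when its labels are randomized, and Examples 1--3 are all symmetric. For equireplicate designs we take $t\ge3$ and use the contrast of treatment means,
\begin{equation}\label{eq:means}
\that=r^{-1}\sum_z g(z)\bm W(z)'\bm Y(z),\qquad \bm W(z)=(W_1(z),\ldots,W_N(z))'.
\end{equation}

Let $p_{ij}$ be the probability that units $i$ and $j$ share a treatment. They are \emph{tied} if $p_{ij}=1$ and \emph{separated} if $p_{ij}=0$. Under a symmetric GAM, $\pi_{ij}(z,z)=p_{ij}/t$, and $\pi_{ij}(z,z^*)=(1-p_{ij})/\{t(t-1)\}$ for $z\ne z^*$. Thus there are two kinds of conflict: different treatments for tied units, and the same treatment for separated units.

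Put $c_{ij}=(tp_{ij}-1)/(t-1)$. The matrix $\bm C=(c_{ij})$ is the correlation matrix of $\bm W(z)$, and $\bm C\in\mathbb Q$. The covariance of $W_i(z)$ and $W_j(z^*)$ is $(t-1)c_{ij}/t^2$ if $z=z^*$, and $-c_{ij}/t^2$ otherwise. Hence
\begin{equation}\label{eq:var}
N^2\var(\that)=t\sum_z g(z)^2\,\bm Y(z)'\bm C\bm Y(z)-\bm\tau'\bm C\bm\tau .
\end{equation}
Write $\sigma^2(z)=\bm Y(z)'\bm C\bm Y(z)/N$. Under strict additivity the $\sigma^2(z)$ have a common value $\sigma^2$, and $\var(\that)=\|\bm g\|^2\sigma^2/r$.

\begin{definition}
Let $0<\lambda\le1$. A matrix $\bm Q\in\mathbb Q$ satisfies \emph{condition} SAP$(\lambda)$ if $q_{ij}=1$ for tied units and $q_{ij}=\lambda$ for separated units. We associate with $\lambda$ the constants
\begin{equation}\label{eq:constants}
\theta=\frac1\lambda-1,\qquad \eta=\frac{t+\theta}{t-1},\qquad k=1+\frac{2\theta}{t}.
\end{equation}
\end{definition}

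The SAP condition of MDR is the case $\lambda=1$. Our estimator for smaller $\lambda$ uses the matrix $\bm C$ of the design itself to compensate for the shortfall in $\bm Q$. Put
\[
\mu=1-1/t,\qquad \varepsilon=k/(t-2),\qquad \zeta=1-\varepsilon,
\]
and define the $t\times t$ matrices $\bm H=\bm I-\bm J/t$, $\bm A=\mu\varepsilon\,\bm g\one'+\zeta\bm H\diag(\bm g)$, and
\begin{align}
\bm G&=\frac\theta\eta\left\{\mu^{-1}\bm A'\bm A+(1-\zeta^2)\left(\|\bm g\|^2\bm H-\bm g\bm g'\right)\right\},\label{eq:G}\\
\bm B&=\bm g\bm g'+\diag(\bm G\one)-\bm G .\label{eq:B}
\end{align}

\begin{theorem}\label{thm2}
Consider a symmetric GAM. Let $\bm Q\in\mathbb Q$ satisfy {\rm SAP}$(\lambda)$, and suppose that $k\le2(t-2)$. For every contrast $\bm g$ the following hold.
\begin{enumerate}
\item[(1)] The matrices $\bm B$ and $\bm G$ are psd, and $\bm S=\bm Q\otimes\bm B+\bm C\otimes\bm G$ is a slack matrix. Consequently $\hat V_{\bm S}$ is conservative, and with $V=E\hat V_{\bm S}$,
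\begin{equation}\label{eq:decomp2}
\var(\that)=V-\frac1{N^2}\sum_{z,z^*}\left\{B_{zz^*}\bm Y(z)'\bm Q\bm Y(z^*)+G_{zz^*}\bm Y(z)'\bm C\bm Y(z^*)\right\}.
\end{equation}
\item[(2)] Under strict additivity, $V=k^2\var(\that)$.
\item[(3)] Under the GA condition (\ref{eq:GA}), the terms of (\ref{eq:decomp2}) that involve $\bm Q$ sum to zero, and
\[
0\le V-\var(\that)\le4(k^2-1)\,\|\bm g\|^2\max_z\sigma^2(z)/r .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:thm2}
Three consequences of Theorem \ref{thm2} deserve mention.
\begin{enumerate}
\item[(i)] For $\lambda=1$ we have $k=1$, $\bm G=\bm 0$ and $\bm B=\bm g\bm g'$, so the result of MDR is recovered. For $\lambda<1$ the factor $k^2$ depends neither on the contrast nor on the values of the nonzero assignment probabilities.
\item[(ii)] The rescaled estimator $\hat V_{\bm S}/k^2$ is unbiased under strict additivity, and its expectation is never below $\var(\that)/k^2$.
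\item[(iii)] The entries of $\bm S$ are quadratic in $\bm g$. A single matrix estimator therefore serves all contrasts, and it is conservative for their covariance matrix in the psd order.
\end{enumerate}
\end{remark}

\section{Can the inflation be reduced?}\label{s:optimal}

Definition \ref{def:kappa} allows estimators that are not quadratic and may be negative or discontinuous. The first result shows that such estimators bring no gain for our criterion. Its proof combines semidefinite duality with the standard device of comparing two priors that the data cannot distinguish.

\begin{proposition}\label{prop1}
Consider any GAM and any unbiased $\that$. Let $\Phi$ be a quadratic form on the space of strictly additive populations. If some conservative estimator has bias at most $\Phi$ on this space, then so does $\hat V_{\bm S}$ for some slack matrix $\bm S$.
\end{proposition}

\subsection{Arbitrary symmetric mechanisms}

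Let $\theta^*$ be the least $\theta$ for which some $\bm Q\in\mathbb Q$ satisfies SAP$(\lambda)$, with $\theta^*=\infty$ if there is none. It is determined by the tied and separated pairs and can be computed by a semidefinite program of order $N$. This program is a centered relative of the theta function of \citet{Lovasz79} and the strict vector colorings of \citet{KMS98}. Being tied is an equivalence relation, and we call its classes \emph{clusters}.

\begin{theorem}\label{thm3}
Consider a symmetric GAM in which no cluster has more than $\phi r$ units, where $\phi<1/2$. For every contrast $\bm g$,
\begin{equation}\label{eq:twosided}
1+\frac{1-2\phi}{(1-\phi)^2}\,\frac{\theta^*}{t}\ \le\ \kappa(\bm g)\ \le\ \left(1+\frac{2\theta^*}{t}\right)^2,
\end{equation}
where the upper bound is asserted when $1+2\theta^*/t\le2(t-2)$.
\end{theorem}

\begin{remark}
If all clusters are single units and $r\ge3$, we may take $\phi=1/r$. The constant in the lower bound is then at least $3/4$ and tends to one as $r$ grows. Along any sequence of symmetric mechanisms with $\phi$ bounded away from $1/2$, the least inflation tends to one if and only if $\theta^*/t\to0$, and $\kappa(\bm g)-1$ then has exact order $\theta^*/t$. Section \ref{s:examples} shows that, to first order, each side of (\ref{eq:twosided}) is attained by some contrast in a Latin square.
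\end{remark}

\subsection{Case of complete blocks}

Suppose now that there are $h$ blocking factors. Each divides the units into blocks of size $t$, and every possible assignment gives each treatment to exactly one unit of each block. Let $\bm\Pi_l$ be the orthogonal projector that averages within the blocks of factor $l$, and put
\begin{equation}\label{eq:P}
\bm P=\frac1{t-1}\left(\frac th\sum_{l=1}^h\bm\Pi_l-\bm I\right).
\end{equation}
This is the transition matrix of the walk that chooses a factor at random and moves to another unit in the same block. Let $\lambda$ be the largest eigenvalue of $\bm P$ on the vectors orthogonal to $\one$. Assume $0<\lambda<1$, and define $\theta$, $\eta$ and $k$ by (\ref{eq:constants}). Let $M(\bm g)$ be the least number $M\ge\max_zg(z)^2$ such that
\begin{equation}\label{eq:M}
\sum_z\sqrt{1-g(z)^2/M}\ \ge\ |t-2\eta| ,
\end{equation}
with $M(\bm g)=\infty$ if there is none.

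\begin{theorem}\label{thm4}
Consider a GAM with complete blocks as above and $\pi_i(z)=1/t$ for all $i$ and $z$, and let $\that$ be given by (\ref{eq:means}).
\begin{enumerate}
\item[(1)] For every contrast $\bm g$,
\begin{equation}\label{eq:lower}
\kappa(\bm g)\ \ge\ 1+\frac{4\theta\eta\,M(\bm g)}{t\|\bm g\|^2}.
\end{equation}
In particular, $\kappa(\bm g)\ge k^2$ when $\bm g$ compares one treatment with the average of the others.
\item[(2)] Suppose also that the GAM is symmetric and that some $\bm Q\in\mathbb Q$ satisfies {\rm SAP}$(\lambda)$. If $k\le2(t-2)$, then
\[
\max_{\bm g}\kappa(\bm g)=\left(1+\frac{2\theta}t\right)^2 .
\]
If $1/(t-2)\le\theta\le(t-3)/2$, then equality holds in (\ref{eq:lower}) for every contrast, and the infimum in Definition \ref{def:kappa} is attained.
\end{enumerate}
\end{theorem}

Part (1) does not assume symmetry, so no choice of randomization within the block structure can avoid the bound. The eigenvalue step in its proof is in the spirit of the bound of \citet{Hoffman70} for graph colorings.

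\begin{remark}\label{rem:transitive}
The matrix required in part (2) is often easy to find. Suppose that no two distinct units are tied and that the graph of separated pairs is vertex- and edge-transitive. Let $\bm P$ be its adjacency matrix divided by the degree, and let $\lambda>0$ be the largest eigenvalue of $\bm P$ orthogonal to $\one$. The projector onto the corresponding eigenspace is constant on the diagonal and constant on edges. Scale it to a matrix $\bm Q$ with unit diagonal. Since $\tr(\bm P\bm Q)=\lambda N$, its value on edges is $\lambda$, so it satisfies SAP$(\lambda)$. No larger value is possible, because $\tr(\bm P\bm Q)\le\lambda N$ for every $\bm Q\in\mathbb Q$. Hence $\theta^*=1/\lambda-1$.
\end{remark}

\section{A closer look at the examples}\label{s:examples}

\noindent\textbf{Example 1 continued.} Here Remark \ref{rem:transitive} applies, and its matrix $\bm P$ is (\ref{eq:P}) with $h=2$. The leading eigenspace consists of the row and column contrasts, and
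\[
\lambda=\frac{t-2}{2(t-1)},\qquad \theta=\eta=k=\frac t{t-2}.
\]
The GA condition says that treatments do not interact with rows or with columns. It involves a matrix of rank $2(t-1)$, against $t^2-1$ for strict additivity.

\begin{corollary}\label{cor1}
Under Latin square assignment, $\kappa(\bm g)=\infty$ for every contrast if $t=3$. If $t\ge4$, the least inflation is
\[
\frac{t-2}{t-3},\qquad 1+\frac{2t}{(t-2)^2},\qquad \frac{t^2}{(t-2)^2},
\]
respectively, for a contrast with all coefficients $\pm1$, for the difference of two treatments, and for one treatment against the average of the others. The last value is the maximum over all contrasts. If $t\ge6$, every contrast satisfies
\[
\kappa(\bm g)=1+\frac{4t\,M(\bm g)}{(t-2)^2\|\bm g\|^2}.
\]
\end{corollary}

\begin{table}[htb]
\centering\small
\caption{Least inflation $\kappa(\bm g)$ in a Latin square of order $t$}\label{tab}
\begin{tabular}{l|cccccc}
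\hline
Contrast & $t=3$ & $t=4$ & $t=5$ & $t=6$ & $t=8$ & $t=10$\\ \hline
All coefficients $\pm1$ & -- & 2 & -- & $4/3$ & $6/5$ & $8/7$\\
Difference of two treatments & $\infty$ & 3 & $19/9$ & $7/4$ & $13/9$ & $21/16$\\
One against the others & $\infty$ & 4 & $25/9$ & $9/4$ & $16/9$ & $25/16$\\ \hline
\end{tabular}
\end{table}

Table \ref{tab} lists some values. Its first row covers all main effects and interactions when the treatments form a two-level factorial. For large $t$, the excess $\kappa(\bm g)-1$ in the first and last rows is asymptotic to $\theta^*/t$ and $4\theta^*/t$, in agreement with the two sides of (\ref{eq:twosided}).

The corollary bears on the debate recalled in the Introduction. Suppose that an estimator is unbiased under strict additivity and always has expectation at least $c\var(\that)$, with $c>0$. Dividing it by $c$ shows that $c\le1/\kappa(\bm g)$. Thus the downward bias of the residual mean square under non-additivity is shared by \emph{every} estimator that is unbiased under additivity. For one treatment against the others and $t\ge4$, the best possible guarantee is $c=(1-2/t)^2$, and Remark \ref{rem:thm2}(ii) achieves it.

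The optimal bound has a simple unbiased estimator. Let $s^2(z)$ be the sample variance of the $t$ outcomes observed under $z$. Let $s_R(z,z^*)$ be the sample covariance, over the $t$ rows, of the outcomes observed under $z$ and $z^*$, and define $s_C(z,z^*)$ likewise over columns. All divisors are $t-1$. The Appendix shows that
\begin{equation}\label{eq:LS}
\hat V=\frac1{2t}\left[\sum_zB_{zz}\,s^2(z)+\frac{t-1}{t-2}\sum_{z\ne z^*}B_{zz^*}\{s_R(z,z^*)+s_C(z,z^*)\}\right]
\end{equation}
has the same expectation as $\hat V_{\bm S}$. Its form resembles the two-way clustered estimator of \citet{CGM11}, with $\bm B$ providing the exact correction. The matrix (\ref{eq:B}), with $\bm G$ from (\ref{eq:G}), gives the factor $t^2/(t-2)^2$ for all contrasts. For a contrast with coefficients $\pm1$, the choice $\bm B=\bm g\bm g'+(t\bm I-\bm J)/(t-3)$ gives the optimal factor $(t-2)/(t-3)$.

\bigskip

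\noindent\textbf{Example 2 continued.} The separated pairs form a Hamming graph, so Remark \ref{rem:transitive} applies. The average of the $\bm\Pi_l$ has eigenvalue $(h-m)/h$ on the $m$-factor interactions of the blocking coordinates. Hence $\theta=t/\{t(h-1)-h\}$. Unless $(t,h)=(3,2)$, Theorem \ref{thm4} gives
\[
\max_{\bm g}\kappa(\bm g)=\left\{1+\frac2{t(h-1)-h}\right\}^2 .
\]

\bigskip

\noindent\textbf{Example 3 continued.} Theorems \ref{thm2} and \ref{thm3} need no block structure. Suppose that the neighbor graph is vertex- and edge-transitive, that neighbors are the only separated pairs, and that no distinct units are tied. Let $\lambda>0$ be the second largest eigenvalue of the simple random walk on this graph. If $r\ge3$ and $\theta^*/t\le1/2$, then $\kappa(\bm g)-1$ lies between $3/4$ and $6$ times $(1-\lambda)/(t\lambda)$ for every contrast. The cost of conservative estimation is thus governed by the spectral gap of the graph.

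\section{Discussion}\label{s:discussion}

The results above extend the theory of MDR in three respects. First, the SAP condition is replaced by a necessary and sufficient connectedness condition, at the price of a remainder that vanishes when the SAP condition holds. Second, for symmetric mechanisms the remainder under additivity is an explicit multiple of the variance, whose order cannot be improved by any estimator. Third, the best multiple is found exactly for Latin squares and for other regular systems of complete blocks.

Some questions remain. For mechanisms that are not symmetric, Theorem \ref{thm1} bounds the remainder, but we do not claim that its constant is optimal. Proposition \ref{prop1} reduces that question to a semidefinite program. The lower bounds concern unrestricted real outcomes, and smaller factors may be possible for bounded or binary ones. Finally, as in MDR, our criterion is the expectation of the variance estimator. The estimators (\ref{eq:VS}) and (\ref{eq:LS}) can be negative, and their variability can depend on block effects even when their expectation does not. It would be useful to know the additional cost of requiring nonnegativity.

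\section*{Appendix}

We prove Proposition \ref{prop1} first, since the lower bounds rest on it. Whenever a slack matrix $\bm S$ is given, we write it as the Gram matrix of vectors $\bm u_{iz}$, so that $\bm Y'\bm S\bm Y=\|\sum_{i,z}Y_i(z)\bm u_{iz}\|^2$.

\bigskip

\noindent\textbf{Proof of Proposition \ref{prop1}}

\medskip

Let $\mathcal L$ be the space of strictly additive populations and $\bm\gamma=(g_a)$. Let $\beta(\bm Y)$ be $N^2$ times the bias of the given estimator $\hat V$, and put $\Psi=N^2\Phi$. Then $\beta\ge0$ everywhere, $\beta\le\Psi$ on $\mathcal L$, and
\[
\beta(\bm Y)=(\bm\gamma'\bm Y)^2+f(\bm Y),\qquad f(\bm Y)=N^2E(\hat V-\that^{\,2}).
\]
The function $f$ is a finite sum over possible assignments, and each term depends only on the cells observed under that assignment.

\emph{Step 1: $f$ has at most quadratic growth.} Regard treatments as residues modulo $t$, and let $\omega_1,\ldots,\omega_N$ be independent uniform residues. Define populations $\bm Y^\omega$ and $\bm X^\omega$ by
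\[
Y^\omega_i(z)=Y_i(z+\omega_i),\qquad X^\omega_i(z)=Y_i(\omega_i).
\]
For each fixed assignment, their observed outcomes have the same distribution. Hence $E_\omega f(\bm Y^\omega)=E_\omega f(\bm X^\omega)$. Also $\bm X^\omega\in\mathcal L$ and $\bm\gamma'\bm X^\omega=0$. Since $\beta\ge0$,
\[
t^{-N}\beta(\bm Y)\le E_\omega\beta(\bm Y^\omega)\le E_\omega\Psi(\bm X^\omega)+E_\omega(\bm\gamma'\bm Y^\omega)^2 .
\]
So $\beta$ and $|f|$ are bounded by a multiple of $\|\bm Y\|^2$.

\emph{Step 2: Indistinguishable priors.} Let $\bm\Gamma_0$ and $\bm\Gamma_1$ be psd matrices that differ only at conflicting pairs. Let $E_0$ and $E_1$ denote expectation under the centered normal laws with these covariances. We claim that $E_0f=E_1f$.

For a set $F$ of cells, let $\bm Y^F$ agree with $\bm Y$ on $F$ and vanish elsewhere. M\"obius inversion gives $f=\sum_Ff_F$, where
\[
f_F(\bm Y)=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}f(\bm Y^{F'}).
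\]
Each $f_F$ is integrable by Step 1 and depends only on the cells of $F$. It vanishes identically unless some possible assignment observes all of $F$. In that case $\bm\Gamma_0$ and $\bm\Gamma_1$ agree on $F\times F$, so $E_0f_F=E_1f_F$. This proves the claim, and therefore
\begin{equation}\label{eq:twin}
E_0\beta=E_1\beta+\bm\gamma'(\bm\Gamma_0-\bm\Gamma_1)\bm\gamma\ \ge\ \bm\gamma'(\bm\Gamma_0-\bm\Gamma_1)\bm\gamma .
\end{equation}

\emph{Step 3: Duality.} Let $\mathcal K$ be the convex set of quadratic forms on $\mathcal L$ that dominate the restriction of some slack matrix. By (\ref{eq:slack}),
\[
\tr\bm S=N\|\bm g\|^2+\sum_i\Big\|\sum_z\bm u_{iz}\Big\|^2,
\]
and each term of the last sum is a value of $\bm S$ on $\mathcal L$. Slack matrices with bounded restrictions are thus bounded, so $\mathcal K$ is closed.

Suppose that $\Psi\notin\mathcal K$. Separate $\Psi$ strictly from $\mathcal K$ by a linear functional. Because $\mathcal K$ is stable under the addition of psd forms, this functional is represented by a psd matrix $\bm\Gamma_0$ with range in $\mathcal L$. Thus
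\[
E_0\Psi<\inf\{\tr(\bm\Gamma_0\bm S):\bm S\text{ a slack matrix}\}.
\]
The program on the right has a finite value and the positive definite feasible point $\bm\gamma\bm\gamma'+\bm I$. Its dual therefore attains the same value \citep{VB96}. That is, the infimum equals $\bm\gamma'(\bm\Gamma_0-\bm\Gamma_1)\bm\gamma$ for some $\bm\Gamma_1$ as in Step 2. Since $E_0\beta\le E_0\Psi$, this contradicts (\ref{eq:twin}). \qed

\bigskip

\noindent\textbf{Proof of Theorem \ref{thm1}}

\medskip

Write $\delta=\delta(\bm Q)$. For parts (1) and (2) it suffices to find a psd form $R$ with the stated bound whose matrix has entry $(1-q_{ij})g(z)g(z^*)$ at every conflicting pair $(i,z),(j,z^*)$. Adding this matrix to $\bm Q\otimes\bm g\bm g'$ gives a slack matrix, and (\ref{eq:VS}) applies.

(1) We first construct a symmetric matrix $\bm D$, supported on the treatments of $Z_g$, that has the required entries and in which every $N\times N$ block $(z,z^*)$ has zero row and column sums. Start with the required entries and zeros elsewhere. In a block $(z,z)$, correct the sums by changing the diagonal, which contains no conflicts.

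For $z\ne z^*$, consider the bipartite graph that joins $(i,z)$ to $(j,z^*)$ when they do not conflict. If $\pi_{ij}(z,z)>0$, then $(i,z)$ and $(j,z)$ have a common neighbor, because $T(z^*)$ is never empty. Every $(j,z^*)$ also has a neighbor. So this graph is connected. Any row and column sums with equal totals can be produced by entries on the edges of a fixed spanning tree, by removing leaves one at a time. We use these entries to correct the block, and take its transpose as the block $(z^*,z)$.

The construction is linear in the numbers $1-q_{ij}$ with $i=j$ or $i\sim j$. Hence $|\bm Y'\bm D\bm Y|\le K_1\delta\,\SSq(\bm Y)$, with $K_1$ depending only on $\bm g$ and the conflicts. Let $L(\bm Y)$ be the sum of $\{Y_i(z)-Y_j(z)\}^2$ over $z\in Z_g$ and the edges of its concurrence graph. Its matrix vanishes at conflicts. By connectedness, $K_2\SSq\le L\le N\,\SSq$ for some $K_2>0$. Take $R(\bm Y)=\bm Y'\bm D\bm Y+(K_1\delta/K_2)L(\bm Y)$.

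(2) Let $\bm D_0$ be the $N\times N$ matrix with entries $1-q_{ij}$ when $i=j$ or $i\sim j$, and zero otherwise. Its operator norm is at most $(\Delta+1)\delta$. Let $\bm F$ be the adjacency matrix of the complement of the graph $\sim$. Then $\diag(\bm F\one)+\bm F$ equals $(N-2)\bm I+\bm J$ minus a symmetric matrix of operator norm at most $2\Delta$, so its eigenvalues are at least $N/2$. Solve
\[
\{\diag(\bm F\one)+\bm F\}\bm w=\bm D_0\one ,
\]
which gives $\|\bm w\|\le2(\Delta+1)\delta/\sqrt N$. Put
\[
\bm D_1=\bm D_0-\diag(\bm w)\bm F-\bm F\diag(\bm w).
\]
This matrix has zero row sums and agrees with $\bm D_0$ when $i=j$ or $i\sim j$. Its operator norm is at most $(\Delta+1)\delta+2\sqrt N\|\bm w\|\le\ell$, where $\ell=5(\Delta+1)\delta$.

The Laplacian $\diag(\bm F\one)-\bm F$ has eigenvalues in $[N/2,N]$ orthogonally to $\one$. Let $\bm L$ be $2\ell/N$ times this Laplacian, and take
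\[
R(\bm Y)=\bm\tau'\bm D_1\bm\tau+\|\bm g\|^2\sum_{z\in Z_g}\bm Y(z)'\bm L\bm Y(z).
\]
This has the required entries. Since $\|\bm\tau-\bar\tau\one\|^2\le\|\bm g\|^2\SSq(\bm Y)$, we have $0\le R\le3\ell\|\bm g\|^2\SSq$.

(3) Suppose that such an estimator exists. By Proposition \ref{prop1}, some slack matrix vanishes on the population with $\bm Y(z)=\one$ and all other outcomes zero. Hence $\sum_i\bm u_{iz}=\bm 0$. Let $\Omega$ be a component of the concurrence graph of $z$. By (\ref{eq:slack}),
\[
-\Big\|\sum_{i\in\Omega}\bm u_{iz}\Big\|^2=\Big\langle\sum_{i\in\Omega}\bm u_{iz},\sum_{j\notin\Omega}\bm u_{jz}\Big\rangle=|\Omega|(N-|\Omega|)g(z)^2>0,
\]
which is impossible. \qed

\bigskip

\noindent\textbf{Proof of Theorem \ref{thm2}}

\medskip

\emph{Step 1: A sufficient condition.} Let $\bm G$ be any psd matrix such that $\diag(\bm G\one)-\bm G$ is psd and
\begin{equation}\label{eq:key}
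(\bm G\one)_z=\theta g(z)^2+\eta G_{zz},\qquad z\in Z .
\end{equation}
Define $\bm B$ by (\ref{eq:B}). Then $\bm B$ is psd and $\bm B\one=\bm 0$.

We check (\ref{eq:slack}) for $\bm S=\bm Q\otimes\bm B+\bm C\otimes\bm G$. For tied units and $z\ne z^*$, the entry is $B_{zz^*}+G_{zz^*}=g(z)g(z^*)$. For separated units and $z=z^*$, the entry is $\lambda B_{zz}-G_{zz}/(t-1)$. Since $\eta-1=1/\{\lambda(t-1)\}$, equation (\ref{eq:key}) gives
\begin{equation}\label{eq:Bzz}
\lambda B_{zz}=g(z)^2+G_{zz}/(t-1).
\end{equation}
So this entry is $g(z)^2$, and $\bm S$ is a slack matrix.

Under the GA condition, $\bm Y(z)'\bm Q\bm Y(z^*)$ does not depend on $z$ or $z^*$. The terms involving $\bm Q$ then sum to zero, because $\bm B\one=\bm 0$. Under strict additivity the remaining terms sum to $(\one'\bm G\one)\bm x'\bm C\bm x$, so (\ref{eq:var}) yields
\begin{equation}\label{eq:ratio}
E\hat V_{\bm S}=\left\{1+\frac{\one'\bm G\one}{t\|\bm g\|^2}\right\}\var(\that).
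\end{equation}

\emph{Step 2: The matrix (\ref{eq:G}) satisfies (\ref{eq:key}).} The assumption on $k$ gives $|\zeta|\le1$. Also $\|\bm g\|^2\bm H-\bm g\bm g'$ is psd and annihilates $\one$. Hence $\bm G$ is psd. Put
\[
\rho=(t-1)\varepsilon+\zeta=k+1=2\eta\mu .
\]
Then $\bm A\one=\rho\bm g$. The $z$th column of $\bm A$ has inner product $\mu\varepsilon\|\bm g\|^2+\zeta g(z)^2$ with $\bm g$, and squared norm $\mu\{\mu\varepsilon^2\|\bm g\|^2+(2\varepsilon\zeta+\zeta^2)g(z)^2\}$. Using $\varepsilon+\zeta=1$, we obtain
\begin{align*}
(\bm G\one)_z&=2\theta\{\mu\varepsilon\|\bm g\|^2+\zeta g(z)^2\},\\
\eta G_{zz}&=\theta\{2\mu\varepsilon\|\bm g\|^2+(2\zeta-1)g(z)^2\}.
\end{align*}
This proves (\ref{eq:key}). Moreover,
\[
\one'\bm G\one=\frac{\theta\rho^2}{\eta\mu}\|\bm g\|^2=4\theta\eta\mu\|\bm g\|^2=t(k^2-1)\|\bm g\|^2 .
\]

\emph{Step 3: The matrix $\diag(\bm G\one)-\bm G$ is psd.} It annihilates $\one$, so consider $\bm y$ orthogonal to $\one$, and put $m=\sum_zg(z)^2y_z^2$. Then $\|\bm A\bm y\|^2\le\zeta^2m$, and hence
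\begin{align*}
\bm y'\{\diag(\bm G\one)-\bm G\}\bm y
&\ge\frac\theta\eta\left[(2\eta\zeta-\zeta^2/\mu)m+\{\rho\varepsilon-(1-\zeta^2)\}\|\bm g\|^2\|\bm y\|^2\right]\\
&=\frac{\theta\varepsilon}\eta\left[t\zeta m+\{(t-1)\varepsilon-1\}\|\bm g\|^2\|\bm y\|^2\right].
\end{align*}
If $\zeta\ge0$, this is nonnegative because $(t-1)\varepsilon>1$. Suppose $\zeta<0$. Every contrast has $g(z)^2\le\mu\|\bm g\|^2$, so $m\le\mu\|\bm g\|^2\|\bm y\|^2$. The last bracket is then at least $(t-2)\|\bm g\|^2\|\bm y\|^2$. Together with (\ref{eq:ratio}), this proves parts (1) and (2).

\emph{Step 4: Part (3).} Let $\bm X$ be the matrix with rows $\bm Y(z)'\bm C^{1/2}$. Each row has squared norm at most $v=N\max_z\sigma^2(z)$. Under the GA condition, $N^2$ times the bias is $\tr(\bm X'\bm G\bm X)$.

The triangle inequality gives
\[
\|\bm A\bm X\|\le\{(t-1)\varepsilon+|\zeta|\}\|\bm g\|\sqrt v\le\tfrac53\rho\|\bm g\|\sqrt v .
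\]
For the second inequality, note that $|\zeta|=\varepsilon-1\le\varepsilon/2\le(t-1)\varepsilon/4$ when $\zeta<0$. Next,
\[
(1-\zeta^2)\tr\{\bm X'(\|\bm g\|^2\bm H-\bm g\bm g')\bm X\}\le t(1-\zeta^2)\|\bm g\|^2v\le\mu^{-1}\rho^2\|\bm g\|^2v,
\]
because $(t-1)(1-\zeta^2)=(t-1)(\varepsilon^2+2\varepsilon\zeta)\le\rho^2$. Therefore
\[
\tr(\bm X'\bm G\bm X)\le(25/9+1)(\one'\bm G\one)v\le4t(k^2-1)\|\bm g\|^2v ,
\]
which is the stated bound. \qed

\bigskip

\noindent\textbf{Proof of Theorem \ref{thm3}}

\medskip

The upper bound is Theorem \ref{thm2}. For the lower bound, let $\kappa$ be any number that meets the requirement of Definition \ref{def:kappa}, and put $\vartheta=t(\kappa-1)$. By Proposition \ref{prop1} and (\ref{eq:var}), there is a slack matrix with
\[
\bm Y'\bm S\bm Y\le\vartheta\|\bm g\|^2\,\bm x'\bm C\bm x\qquad\text{whenever }\bm Y(z)=\bm x+c_z\one .
\]
Taking $\bm x=\bm 0$ shows that $\sum_i\bm u_{iz}=\bm 0$ for every $z$.

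For a cluster $\Omega$, let $\bar{\bm u}_{\Omega z}$ be the mean of $\bm u_{iz}$ over $i\in\Omega$, and define $\theta_\Omega$ by $\|\sum_z\bar{\bm u}_{\Omega z}\|^2=\theta_\Omega\|\bm g\|^2$. Taking $\bm x$ to be the indicator of $\Omega$ divided by $|\Omega|$ gives $0\le\theta_\Omega\le\vartheta$. By (\ref{eq:slack}), $\ip{\bar{\bm u}_{\Omega z}}{\bar{\bm u}_{\Omega z^*}}=g(z)g(z^*)$ for $z\ne z^*$. Hence
\[
\sum_z\|\bar{\bm u}_{\Omega z}\|^2=(1+\theta_\Omega)\|\bm g\|^2 .
\]
Let $\Omega(i)$ be the cluster of unit $i$, and set
\[
K_{ij}=\|\bm g\|^{-2}\sum_z\ip{\bar{\bm u}_{\Omega(i)z}}{\bar{\bm u}_{\Omega(j)z}} .
\]
This matrix is psd and has zero row sums. It equals $1+\theta_\Omega$ within the cluster $\Omega$, and it equals $1$ at separated pairs.

It remains to make the diagonal constant. Put $\theta'=\vartheta(1-\phi)^2/(1-2\phi)$ and fix one possible assignment $T$. Each $T(z)$ is a union of clusters. To each of these clusters attach the length $|\Omega|(\theta'-\theta_\Omega)^{1/2}$. Any one length is at most $\phi r\sqrt{\theta'}$, while the others in $T(z)$ sum to at least
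\[
(1-\phi)r\sqrt{\theta'-\vartheta}=\phi r\sqrt{\theta'} .
\]
So these lengths are the sides of a closed, possibly degenerate, plane polygon. That is, there are vectors $\bm y_\Omega$ with $\|\bm y_\Omega\|^2=\theta'-\theta_\Omega$ and $\sum_{\Omega\subseteq T(z)}|\Omega|\bm y_\Omega=\bm 0$. Use orthogonal planes for different $z$. Separated units lie in different groups of $T$, so their vectors are orthogonal. Therefore
\[
q_{ij}=\frac{K_{ij}+\ip{\bm y_{\Omega(i)}}{\bm y_{\Omega(j)}}}{1+\theta'}
\]
defines a matrix of $\mathbb Q$ that satisfies SAP$(\lambda)$ with $\lambda=1/(1+\theta')$. Hence $\theta^*\le\theta'$, which is the lower bound. \qed

\bigskip

\noindent\textbf{Proof of Theorem \ref{thm4}}

\medskip

(1) Let $\kappa$ meet the requirement of Definition \ref{def:kappa}. By Proposition \ref{prop1}, some slack matrix satisfies $\bm Y'\bm S\bm Y\le(\kappa-1)N^2\var(\that)$ under strict additivity. Let $\bm U_z$ be the matrix with rows $\bm u_{iz}'$, and put $\bm U=\sum_z\bm U_z$. Inner products of matrices are Frobenius inner products. As before, $\one'\bm U_z=\bm 0$.

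Let $\bm E$ be the orthogonal projector onto the vectors whose block sums all vanish. On this space $\bm P$ acts as $-1/(t-1)$. The random vector $\bm w=r^{-1}\sum_zg(z)\bm W(z)$ lies in this space, has mean zero, and satisfies $\|\bm w\|^2=\|\bm g\|^2/r$. Taking $\bm Y(z)=\bm x$ for all $z$ gives
\[
\|\bm U'\bm x\|^2\le(\kappa-1)N^2E(\bm w'\bm x)^2 .
\]
The right side is zero if $\bm E\bm x=\bm 0$, so $\bm U=\bm E\bm U$. Put $\bm a_z=\bm E\bm U_z/\sqrt N$ and $\bm s=\sum_z\bm a_z=\bm U/\sqrt N$. Summing the last inequality over an orthonormal basis gives
\begin{equation}\label{eq:s}
\|\bm s\|^2\le(\kappa-1)\,t\|\bm g\|^2 .
\end{equation}

The conflicts within units give $\ip{\bm U_z}{\bm U_{z^*}}=Ng(z)g(z^*)$ for $z\ne z^*$. Hence
\[
\ip{\bm s}{\bm a_z}=\ip{\bm U}{\bm U_z}/N=\|\bm U_z\|^2/N-g(z)^2 .
\]
The matrix $\bm P$ has unit row sums and is supported on pairs of distinct units that share a block. The conflicts within blocks therefore give
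\[
Ng(z)^2=\ip{\bm U_z}{\bm P\bm U_z}\le\lambda\left(\|\bm U_z\|^2-N\|\bm a_z\|^2\right)-\frac{N\|\bm a_z\|^2}{t-1}.
\]
Combining the last two displays, we get $\ip{\bm s}{\bm a_z}\ge\theta g(z)^2+\eta\|\bm a_z\|^2$. Define $M$ by $\|\bm s\|^2=4\theta\eta M$. Completing the square gives
\[
\left\|\bm a_z-\frac{\bm s}{2\eta}\right\|^2\le\frac\theta\eta\{M-g(z)^2\}.
\]
Thus $M\ge\max_zg(z)^2$. The sum over $z$ of $\bm a_z-\bm s/(2\eta)$ has norm $|t-2\eta|(\theta M/\eta)^{1/2}$, so the triangle inequality gives (\ref{eq:M}). Hence $M\ge M(\bm g)$, and (\ref{eq:s}) yields (\ref{eq:lower}). For one treatment against the others, $\max_zg(z)^2=\mu\|\bm g\|^2$, and $4\theta\eta\mu/t=k^2-1$.

(2) The first assertion follows from part (1) and Theorem \ref{thm2}. For the second, call $\bm p\in[0,1]^t$ \emph{attainable} if there is a psd matrix $\bm\Gamma$ such that $\diag(\bm\Gamma\one)-\bm\Gamma$ is psd and
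\[
(\bm\Gamma\one)_z=\eta(p_z+\Gamma_{zz})\ \ \text{for all }z,\qquad \one'\bm\Gamma\one=4\eta^2 .
\]
The attainable points form a convex set. Suppose that $p_z=g(z)^2/M(\bm g)$ is attainable. Then $\bm G=\{\theta M(\bm g)/\eta\}\bm\Gamma$ meets the conditions of Step 1 in the proof of Theorem \ref{thm2}, and $\one'\bm G\one=4\theta\eta M(\bm g)$. By (\ref{eq:ratio}), equality then holds in (\ref{eq:lower}).

We give two constructions. Both require only $t\ge4$, $2\eta\le t$ and $\theta\ge1/(t-2)$.

\begin{itemize}
\item[(a)] Suppose that the numbers $\alpha_z=1-\sqrt{1-p_z}$ sum to $2\eta$. Take $\bm\Gamma=\bm\alpha\bm\alpha'$. The linear conditions hold because $p_z+\alpha_z^2=2\alpha_z$. The matrix $\diag(\bm\Gamma\one)-\bm\Gamma$ is a Laplacian with nonnegative weights, so it is psd.

\item[(b)] Suppose that $\bm p$ has $j\le2$ entries equal to one and $n=t-j$ entries equal to zero. Put $\alpha_z=1$ on the former, and $\alpha_z=\alpha=(2\eta-j)/n\in(0,1]$ on the latter. Let $\bm H_n$ be the centering projector on the latter $n$ coordinates, and take
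\[
\bm\Gamma=\bm\alpha\bm\alpha'+\nu\bm H_n,\qquad \nu=(2\alpha-\alpha^2)\frac n{n-1}.
\]
Then $\bm\Gamma\one=2\eta\bm\alpha$ and $p_z+\Gamma_{zz}=2\alpha_z$, so the linear conditions hold. To test $\diag(\bm\Gamma\one)-\bm\Gamma$ on a vector $\bm y$, we may add a multiple of $\one$ so that $\bm\alpha'\bm y=0$. The value is then $2\eta\sum_z\alpha_zy_z^2-\nu\bm y'\bm H_n\bm y$, which is nonnegative if $\nu\le2\eta\alpha$. This last inequality simplifies to $j\le2(\eta-1)n$. It holds because $2(\eta-1)n\ge2(1+\theta)(t-2)/(t-1)\ge2$.
\end{itemize}

The hypothesis $1/(t-2)\le\theta\le(t-3)/2$ implies $t\ge4$ and $2\eta\le3$. By (\ref{eq:M}), the point $p_z=g(z)^2/M(\bm g)$ lies in the compact convex set
\[
\Big\{\bm p\in[0,1]^t:\ \sum_z\big(1-\sqrt{1-p_z}\big)\le2\eta\Big\}.
\]
An extreme point of this set at which equality holds is covered by (a). At an extreme point with strict inequality, every coordinate is 0 or 1, since any other coordinate could be perturbed in both directions. The number of ones is less than $2\eta\le3$, so (b) applies. All extreme points are attainable, and hence so is the whole set. \qed

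\bigskip

\noindent\textbf{Proof of Corollary \ref{cor1}}

\medskip

For $t=3$ we have $|t-2\eta|=3$, so (\ref{eq:M}) has no solution and $\kappa(\bm g)=\infty$.

For $t\ge4$ we have $t-2\eta=t(t-4)/(t-2)\ge0$, $\theta\ge1/(t-2)$ and $k\le2(t-2)$. The last of the three values, and its maximality, follow from Theorem \ref{thm4}. For coefficients $\pm1$, equality holds in (\ref{eq:M}) at $M(\bm g)=(t-2)^2/\{4(t-3)\}$. Construction (a) applies and gives $\bm G=\bm J/(t-3)$. For $\bm g=(1,-1,0,\ldots,0)'$ we have $M(\bm g)=1$, and construction (b) applies with $j=2$. Substituting in (\ref{eq:lower}) gives the first two values. Finally, $t/(t-2)\le(t-3)/2$ for $t\ge6$, so Theorem \ref{thm4} then covers every contrast. \qed

\bigskip

\noindent\textbf{Expectation of the estimator (\ref{eq:LS})}

\medskip

In a Latin square the entries of the relevant matrices are as follows, where $z\ne z^*$.
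\[
\begin{array}{l|cccc}
 & q_{ij} & c_{ij} & \pi_{ij}(z,z) & \pi_{ij}(z,z^*)\\ \hline
i=j & 1 & 1 & \frac1t & 0\\[3pt]
\text{same row or column} & \frac{t-2}{2(t-1)} & -\frac1{t-1} & 0 & \frac1{t(t-1)}\\[3pt]
\text{otherwise} & -\frac1{t-1} & \frac1{(t-1)^2} & \frac1{t(t-1)} & \frac{t-2}{t(t-1)^2}
\end{array}
\]
Comparing coefficients for the three kinds of pair gives
\begin{align*}
E\,s^2(z)&=t^{-3}\,\bm Y(z)'\{2\bm Q+(t-2)\bm C\}\bm Y(z),\\
E\{s_R(z,z^*)+s_C(z,z^*)\}&=\frac{2(t-2)}{t^3(t-1)}\,\bm Y(z)'(\bm Q-\bm C)\bm Y(z^*).
\end{align*}
On the other hand, $G_{zz^*}-g(z)g(z^*)=-B_{zz^*}$ for $z\ne z^*$, and (\ref{eq:Bzz}) gives $G_{zz}+(t-1)g(z)^2=(t-2)B_{zz}/2$. By (\ref{eq:var}) and (\ref{eq:decomp2}),
\[
t^4V=\frac12\sum_zB_{zz}\bm Y(z)'\{2\bm Q+(t-2)\bm C\}\bm Y(z)+\sum_{z\ne z^*}B_{zz^*}\bm Y(z)'(\bm Q-\bm C)\bm Y(z^*).
\]
Hence (\ref{eq:LS}) has expectation $V$. The argument applies to every $\bm G$ allowed in Step 1 of the proof of Theorem \ref{thm2}. \qed

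\small
\begin{thebibliography}{99}

\bibitem[Aronow and Samii(2013)]{AS13}
Aronow, P. M. and Samii, C. (2013). Conservative variance estimation for sampling designs with zero pairwise inclusion probabilities. \emph{Survey Methodology}, 39, 231--241.

\bibitem[Cameron et~al.(2011)]{CGM11}
Cameron, A. C., Gelbach, J. B. and Miller, D. L. (2011). Robust inference with multiway clustering. \emph{Journal of Business and Economic Statistics}, 29, 238--249.

\bibitem[Chattopadhyay and Imbens(2024)]{CI24}
Chattopadhyay, A. and Imbens, G. W. (2024). Neymanian inference in randomized experiments. arXiv:2409.12498.

\bibitem[Cox(1958)]{Cox58}
Cox, D. R. (1958). The interpretation of the effects of non-additivity in the Latin square. \emph{Biometrika}, 45, 69--73.

\bibitem[Harshaw et~al.(2026)]{HMS26}
Harshaw, C., Middleton, J. and S\"avje, F. (2026). Optimized variance estimation under interference and complex experimental designs. arXiv:2112.01709, version of September 2026.

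\bibitem[Hoffman(1970)]{Hoffman70}
Hoffman, A. J. (1970). On eigenvalues and colorings of graphs. In \emph{Graph Theory and its Applications}, 79--91. Academic Press.

\bibitem[Karger et~al.(1998)]{KMS98}
Karger, D., Motwani, R. and Sudan, M. (1998). Approximate graph coloring by semidefinite programming. \emph{Journal of the ACM}, 45, 246--265.

\bibitem[Klosin and Roth(2026)]{KR26}
Klosin, S. and Roth, J. (2026). Simple standard errors for complicated (quasi-)experimental designs. arXiv:2610.12674.

\bibitem[Lov\'asz(1979)]{Lovasz79}
Lov\'asz, L. (1979). On the Shannon capacity of a graph. \emph{IEEE Transactions on Information Theory}, 25, 1--7.

\bibitem[Middleton(2021)]{Middleton21}
Middleton, J. A. (2021). Unifying design-based inference: On bounding and estimating the variance of any linear estimator in any experimental design. arXiv:2109.09220.

\bibitem[Mukerjee and Dasgupta(2019)]{MD19}
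Mukerjee, R. and Dasgupta, T. (2019). Causal inference from possibly unbalanced split-plot designs: A randomization-based perspective. arXiv:1906.08420.

\bibitem[Mukerjee et~al.(2016)]{MDR16}
Mukerjee, R., Dasgupta, T. and Rubin, D. B. (2016). Causal inference in rebuilding and extending the recondite bridge between finite population sampling and experimental design. arXiv:1606.05279.

\bibitem[Neyman(1923)]{Neyman23}
Neyman, J. (1923). On the application of probability theory to agricultural experiments. Essay on principles. Section 9. Translated in \emph{Statistical Science} (1990), 5, 465--472.

\bibitem[Neyman(1935)]{Neyman35}
Neyman, J. (1935). Statistical problems in agricultural experimentation (with discussion). \emph{Supplement to the Journal of the Royal Statistical Society}, 2, 107--180.

\bibitem[Park and Wager(2026)]{PW26}
Park, B. and Wager, S. (2026). Neyman jackknife: Design-based variance estimation for causal inference under interference. arXiv:2604.24017.

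\bibitem[Sabbaghi and Rubin(2014)]{SR14}
Sabbaghi, A. and Rubin, D. B. (2014). Comments on the Neyman--Fisher controversy and its consequences. \emph{Statistical Science}, 29, 267--284.

\bibitem[Tian et~al.(2026)]{TLSD26}
Tian, P., Liu, J., Shi, L. and Ding, P. (2026). Causal inference in two-sided randomization designs: factorial regression, two-way clustering, and covariate adjustment. arXiv:2609.22761.

\bibitem[Vandenberghe and Boyd(1996)]{VB96}
Vandenberghe, L. and Boyd, S. (1996). Semidefinite programming. \emph{SIAM Review}, 38, 49--95.

\bibitem[Wilk and Kempthorne(1957)]{WK57}
Wilk, M. B. and Kempthorne, O. (1957). Non-additivities in a Latin square design. \emph{Journal of the American Statistical Association}, 52, 218--236.

\end{thebibliography}

\end{document}
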